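# Sharp Error Bounds for Zero-Sum Stopping Games with Probability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum stochastic games with countably many states, finite action sets and positive running rewards. Either player may quit, and the payoff is the probability that the total reward reaches a threshold. Under a Lyapunov condition with function $w$ and rate $\rho<1$, and for an initial law with $\nu(w)<\infty$, Wen, Guo, Guo and Zheng bounded the error $\Delta_n$ of truncation to $\{w\le n\}$ by $9\nu(w)/n$. First, under the same hypotheses, we show that the best constant is $1$ and that $\Delta_n=o(1/n)$ in every fixed game. Second, if in addition the minimizer has at most $m$ actions per state, we prove
$$\sum_{n\ge1}\big(n^q-(n-1)^q\big)\Delta_n^q\le \frac{\nu(w)^q}{1-m\rho^q}\qquad(q\ge1,\ m\rho^q<1).$$
The constant and the condition $m\rho^q<1$ are optimal. Third, with no Lyapunov or absorption condition, finite truncations converge and stationary $\epsilon$-Nash equilibria exist at all but countably many thresholds. Finally, we give an algorithm with a certified error that terminates under almost sure absorption alone.

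## 1. Introduction

In a stochastic game in the sense of Shapley (1953), a play is usually evaluated by its expected reward. When the aim is to meet a target, it is more natural to evaluate the probability that the total reward reaches a prescribed level. This is the probability criterion.

Huang et al. (2017) obtained the Shapley equation and optimal policies for first-passage zero-sum games with this criterion. Huang et al. (2023) treated finite-horizon semi-Markov games, and Guo and Wen (2025) treated nonstationary nonzero-sum games. Bhabak et al. (2026) studied the existence of saddle points in partially observable semi-Markov stopping games with discounted rewards. For expected rewards, a general theory of finite approximation is given by Tidball and Altman (1996).

The closest work is Wen et al. (2026), whose model we use. Their Theorem 4.1 gives a value and a Nash equilibrium when a target set is reached almost surely under all policies. Their Theorem 5.4 assumes a Lyapunov condition with rate $\rho<1$. It shows that truncation at level $n$ changes the value by at most $9\nu(w)/n$, and that an equilibrium of the truncated game loses at most $18\nu(w)/n$ in the original game. Two questions remain: what is the true size of the error, and which hypotheses does finite approximation need? Our contributions are as follows.

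First, we replace the constants $9$ and $18$ by $1$, which is optimal, and we show that both errors are $o(1/n)$ in every game covered by their theorem (Theorem 5.2(a),(b)). A bound of order $1/n$ also holds under a weaker drift condition, which allows $\rho=1$ and allows $w$ to grow at a rate tied to the reward.

Second, when $\rho<1$ and the minimizer has at most $m$ actions per state, we prove a sharp integral inequality for the whole error curve (Theorems 5.2(c) and 5.4). This is our main result. It reveals a transition at $m\rho=1$. Put $\gamma=\log(1/\rho)/\log m$. The bound of Wen et al. gives $\sum_{n\le K}\Delta_n=O(\log K)$, while the exact worst-case order is
$$1\ \ \text{if } m\rho<1,\qquad \log\log K\ \ \text{if } m\rho=1,\qquad (\log K)^{1-\gamma}\ \ \text{if } m\rho>1 .$$
For $m\rho<1$, the possible error sequences are exactly the nonincreasing summable sequences in $[0,1]$.

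Third, we drop the Lyapunov and absorption conditions. For each initial law and all but countably many thresholds, finite truncations converge to the value and stationary $\epsilon$-Nash equilibria exist (Theorem 4.1 and Proposition 5.1). Here we build on known theory. Once stopping is eliminated, the existence of a value is an instance of the determinacy theorems of Martin (1998) and Maitra and Sudderth (1998). Our direct proof combines the operator method of Maitra and Sudderth (1992) with finite approximation of reachability games (Secchi, 1997; Kiefer et al., 2022, Lemma 5). Kiefer et al. (2024) give related memory bounds for Büchi and transience objectives.

Finally, we give an algorithm with a two-sided error certificate and a necessary and sufficient condition for its termination (Theorem 6.1). The condition holds in every game covered by the existence theorem of Wen et al.

Section 2 recalls the model. Section 3 contains the assumptions and a comparison theorem, and Section 4 the existence results. Section 5 proves the error bounds and their sharpness. Section 6 gives the algorithm, and Section 7 the examples.

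## 2. Game Model

The game is
$$\mathcal G=\{S,D,(A(i),B(i))_{i\in S},p,r,g^1,g^2,\lambda^*\}.$$
Here $S$ is a countable state space, $D\subset S$ is the target set, and $D^c=S\setminus D$. The action sets $A(i)$ of player 1 (the maximizer) and $B(i)$ of player 2 (the minimizer) are finite and nonempty. The transition law is $p(\cdot|i,a,b)$. The reward $r(i,a,b)\ge0$ is positive for $i\in D^c$. The terminal rewards are $g^1,g^2:S\to[0,\infty]$, where the value $\infty$ is allowed for convenience. The threshold is $\lambda^*>0$.

A history is $h_t=(i_0,a_0,b_0,\dots,i_t)$. Given an initial threshold $\lambda_0$, it determines the remaining threshold and the *position*
$$\lambda_t=\lambda_0-\sum_{s<t}r(i_s,a_s,b_s),\qquad z_t=(i_t,\lambda_t)\in Z:=S\times\mathbb R .$$
A policy $\pi^k$ of player $k$ assigns a mixed action to each history. A strategy $s^k=(\pi^k,\tau^k)$ consists of a policy and a stopping time of the history process, with values in $\mathbb N\cup\{\infty\}$. It is *stationary* if the mixed action depends only on $z_t$ and $\tau^k$ is the entrance time of $z_t$ into a set. There are only countably many histories, so no question of measurable selection arises.

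For given policies, $\mathbb P_z$ denotes the law of the play started at $z$, and $\mathbb P_\nu$ the law when $i_0\sim\nu$ and $\lambda_0=\lambda^*$. Let $\tau_D=\inf\{t:i_t\in D\}$ and $\tau=\tau_D\wedge\tau^1\wedge\tau^2$. The total reward and the criterion are
$$X(\tau^1,\tau^2)=\sum_{t<\tau}r(i_t,a_t,b_t)+\mathbf 1_{\{\tau<\tau_D\}}\big(\mathbf 1_{\{\tau^1\le\tau^2\}}g^1(i_\tau)+\mathbf 1_{\{\tau^2<\tau^1\}}g^2(i_\tau)\big),$$
$$J_\nu(s^1;s^2)=\mathbb P_\nu\big(X(\tau^1,\tau^2)\ge\lambda^*\big).$$
On $\{\tau=\infty\}$, $X$ is the sum of the whole series.

If $\sup_{s^1}\inf_{s^2}J_\nu=\inf_{s^2}\sup_{s^1}J_\nu$, this number is the value $J_\nu^*=J_\nu^*(\lambda^*)$. A strategy is $\epsilon$-optimal if it guarantees the value up to $\epsilon$. A pair of $\epsilon$-optimal strategies is an $\epsilon$-Nash equilibrium, and a Nash equilibrium if $\epsilon=0$. For a function $u$ on $Z$ we write $\langle u\rangle=\sum_i\nu(i)u(i,\lambda^*)$.

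## 3. Assumptions and Comparison Theorem

We first eliminate the stopping decisions. Partition $Z$ into
$$Z_1=\{\lambda\le0\}\cup\{i\in D^c,\ \lambda\le g^1(i)\},\qquad C=\{i\in D^c,\ g^1(i)<\lambda\le g^2(i)\},\qquad Z_2=Z\setminus(Z_1\cup C).$$
Let $\zeta=\inf\{t:z_t\notin C\}$, so that $\zeta\le\tau_D$, and put
$$E_0=\{\zeta<\infty,\ z_\zeta\in Z_1\},\qquad E=E_0\cup\{\zeta=\infty,\ \lambda_t\to0\}.$$

**Lemma 3.1.** *For all stopping times $\tau^1,\tau^2$,*
$$\{X(\tau^1,\zeta)\ge\lambda_0\}\subset E\subset\{X(\zeta,\tau^2)\ge\lambda_0\},\qquad \{X(\tau^1,\zeta)>\lambda_0\}\subset E_0 .$$

*Proof.* Let player 2 use $\zeta$. If $\tau^1<\zeta$, then $g^1(i_\tau)<\lambda_\tau$, so $X<\lambda_0$. If the game ends at a position in $Z_2$, the terminal payment is again less than $\lambda_\tau$. If it never ends, then $X=\lambda_0-\lim\lambda_t\le\lambda_0$, with equality exactly when $\lambda_t\to0$. This gives the first and last inclusions.

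Now let player 1 use $\zeta$. If $\tau^2<\zeta$, then $g^2(i_\tau)\ge\lambda_\tau$, so $X\ge\lambda_0$. Otherwise $\tau=\zeta$, and $X\ge\lambda_0$ on $E$. ∎

Neither of the next two hypotheses is a standing assumption.

**Assumption A.** $\mathbb P_z(\zeta<\infty)=1$ for all $z\in Z$ and all policies.

**Condition L.** There are $w:S\to[1,\infty)$, $\rho\in(0,1]$ and $\theta\ge0$ such that
$$\sum_{j\in D^c}p(j|i,a,b)w(j)\le\rho\, e^{\theta r(i,a,b)}w(i)\qquad(i\in D^c,\ a\in A(i),\ b\in B(i)).$$

The Lyapunov condition of Wen et al. (2026) is the case $\theta=0$, $\rho<1$. Under Condition L, put
$$F_x=\{i\in D^c:w(i)\le x\}\quad(x>0),\qquad W(i,\lambda)=e^{\theta\lambda}w(i)\mathbf 1_{D^c}(i).$$
The process $M_t=W(z_t)\mathbf 1_{\{t<\tau_D\}}$ satisfies $\mathbb E_z[M_{t+1}\mid h_t]\le\rho M_t$ under all policies. Ville's maximal inequality for nonnegative supermartingales therefore gives
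$$\mathbb P_z\big(\sup\nolimits_t M_t\ge x\big)\le W(z)/x.\tag{1}$$

**Proposition 3.2.** *(a) Assumption A holds in each of the following cases:*

- *(i) $\tau_D<\infty$ almost surely, from every state and under all policies;*
- *(ii) $r$ is bounded away from zero on the states that occur in $C$;*
- *(iii) Condition L holds with $\rho<1$;*
- *(iv) Condition L holds and every $F_x$ is finite.*

*(b) In case (i), for every $\nu$, Condition L holds with $\rho=1$, $\theta=0$ and some $w$ for which every $F_x$ is finite and $\nu(w):=\sum_{i\in D^c}\nu(i)w(i)<\infty$.*

Case (i) is the absorption assumption of Wen et al. The construction in (b) is a controlled version of that of Mertens et al. (1978).

*Proof.* (a) Case (i) follows from $\zeta\le\tau_D$, and case (ii) from $\lambda_t>0$ for $t<\zeta$. In case (iii), $M_t\ge1$ on $\{\zeta>t\}$, so $\mathbb P_z(\zeta>t)\le\rho^tW(z)$. In case (iv), the rewards are summable on $\{\zeta=\infty\}$, so each state is visited finitely often. Then $M_t\ge w(i_t)\to\infty$, which has probability zero by (1).

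(b) Let $Qf(i)=\max_{a,b}\sum_jp(j|i,a,b)f(j)$. For finite $F\subset D^c$, let $f_F:S\to[0,1]$ be the least solution of $f=\mathbf 1_{D^c\setminus F}+\mathbf 1_FQf$, obtained by iteration from $0$. Then $Qf_F\le f_F$ on $D^c$, and $f_F$ decreases as $F$ grows.

Take finite sets $F(l)\uparrow D^c$. The limit $f=\lim_l f_{F(l)}$ vanishes on $D$ and satisfies $f=Qf$ on $D^c$. If both players use a maximizing action pair at each state, then
$$f(i)=\mathbb E[f(i_t);\,t<\tau_D]\le\mathbb P(\tau_D>t)\to0.$$
So $f=0$, and we can choose $l_1<l_2<\cdots$ such that $f_k:=f_{F(l_k)}$ satisfies $\nu(f_k)\le2^{-k}$ and $f_k\le2^{-k}$ on $F(k)$. The function $w=1+\sum_kf_k$ is finite, satisfies $Qw\le w$ on $D^c$, and has $\nu(w)\le2$. Moreover, $w\ge k+1$ on $D^c\setminus F(l_k)$. ∎

Let $\mathcal U$ be the set of functions $u:Z\to[0,1]$. For $z=(i,\lambda)$, put
$$\mathbb Gu(z;a,b)=\sum_jp(j|i,a,b)\,u(j,\lambda-r(i,a,b)).$$
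We write $\mathbb Gu(z;\mu)$ for its average under a law $\mu$ on $A(i)\times B(i)$. Let $\mathcal Tu(z)$ be the value of the matrix game $\mathbb Gu(z;\cdot,\cdot)$. Any choice of optimal mixed actions in these matrix games defines stationary policies $\phi_u$ and $\psi_u$ for players 1 and 2. The Shapley operator is
$$\mathcal Lu=\mathbf 1_{Z_1}+\mathbf 1_C\,\mathcal Tu.$$
Both $\mathcal T$ and $\mathcal L$ are monotone. By dominated convergence and finiteness of the action sets, they preserve pointwise limits of sequences in $\mathcal U$. Hence $u^0=\lim_t\mathcal L^t0$ and $u^1=\lim_t\mathcal L^t1$ are the least and greatest fixed points of $\mathcal L$.

The following is a local form of the comparison argument of Wen et al. that does not need absorption.

**Theorem 3.3 (Comparison Theorem).** *Let $u\in\mathcal U$, $O\subset C$ and $\sigma=\inf\{t:z_t\notin O\}$.*

*(a) If $u\ge\mathcal Tu$ on $O$ and player 2 uses $\psi_u$ until $\sigma$, then $\mathbb E_z[u(z_\sigma);\sigma<\infty]\le u(z)$.*

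*(b) If $u\le\mathcal Tu$ on $O$ and player 1 uses $\phi_u$ until $\sigma$, then $\mathbb E_z[u(z_\sigma);\sigma<\infty]+\mathbb P_z(\sigma=\infty)\ge u(z)$.*

*Proof.* Whatever the opponent does, $u(z_{t\wedge\sigma})$ is a supermartingale in (a) and a submartingale in (b). Use $0\le u\le1$ on $\{\sigma>t\}$ and let $t\to\infty$. ∎

## 4. Existence of the Value and Stationary Equilibria

Define
$$V(z)=\inf_{\pi^2}\sup_{\pi^1}\mathbb P_z(E).\tag{2}$$
Clearly $V=1$ on $Z_1$ and $V=0$ on $Z_2$.

**Theorem 4.1.** *For every game of Section 2 and every $\nu$, the following hold.*

*(a) The value exists and equals $\langle V\rangle$, and $V=\mathcal LV$. Player 1 has a stationary $\epsilon$-optimal strategy for each $\epsilon>0$.*

*(b) $\lim_{\lambda\downarrow\lambda^*}J^*_\nu(\lambda)\le\langle u^0\rangle\le J_\nu^*(\lambda^*)\le\langle u^1\rangle$.*

*(c) If $J_\nu^*(\cdot)$ is continuous at $\lambda^*$, then $J_\nu^*=\langle u^0\rangle$ and there is a stationary $\epsilon$-Nash equilibrium for each $\epsilon>0$. This covers all but countably many $\lambda^*$.*

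*(d) Under Assumption A, $u^0=V=u^1$, and $(\phi_V,\zeta;\psi_V,\zeta)$ is a Nash equilibrium for every $\lambda^*$.*

*Proof.* (a) Player 2 observes $i_0$, so by Lemma 3.1 the upper value is at most $\langle V\rangle$. We construct a stationary policy of player 1 with $\mathbb P_\nu(E)\ge\langle V\rangle-\epsilon$ against every $\pi^2$.

Let $\Lambda^*$ consist of $\lambda^*$ minus the finite sums of rewards at states in $D^c$, and let $Z^*=S\times\Lambda^*$. This set is countable, and the play stays in it up to time $\zeta$. Take finite sets $Y_l\uparrow Z^*$, and define disjoint layers
$$O_k=\{(i,\lambda)\in C\cap Z^*:\ 2^{-k-1}\lambda^*<\lambda\le2^{-k}\lambda^*\},\qquad k\ge0.$$
Define $v_{k,l}\in\mathcal U$ by
$$v_{k,l}=\mathcal Tv_{k,l}\ \text{ on }Y_l\cap O_k,\qquad v_{k,l}=V\ \text{ on }Y_l\setminus O_k,\qquad v_{k,l}=0\ \text{ off }Y_l .$$
A move from $C$ strictly lowers $\lambda$, so this is a recursion over the finite set $Y_l$ in increasing order of $\lambda$. Induction in the same order gives $v_{k,l}\le v_{k,l+1}$. The limit $v_k$ satisfies $v_k=\mathcal Tv_k$ on $O_k$ and $v_k=V$ on $Z^*\setminus O_k$.

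We claim that $V\le v_k$ on $O_k$. Let player 2 use $\psi_{v_k}$ until the exit time $\sigma$ from $O_k$, and then a policy attaining (2) at $z_\sigma$ within $\eta$. The event $E$ fails on $\{\sigma=\infty\}$. So Theorem 3.3(a) gives
$$\mathbb P_z(E)\le\mathbb E_z[V(z_\sigma);\sigma<\infty]+\eta\le v_k(z)+\eta ,$$
which proves the claim.

Choose a finite $K_0\subset Z^*$ with $\langle V\mathbf 1_{K_0}\rangle\ge\langle V\rangle-\epsilon/2$. Given $K_k$, choose $l_k$ such that $K_{k+1}:=Y_{l_k}$ contains $K_k$ and $v_{k,l_k}\ge V-2^{-k-2}\epsilon$ on $K_k$. Let player 1 use $\phi_{v_{k,l_k}}$ on $O_k$. This is a stationary policy. Fix any $\pi^2$ and put
$$T_k=\zeta\wedge\inf\{t:\lambda_t\le2^{-k}\lambda^*\},\qquad \Sigma_k=\mathbb E_\nu[(V\mathbf 1_{K_k})(z_{T_k});\,T_k<\infty].$$

If $z_{T_k}\in K_k\setminus O_k$, then $T_{k+1}=T_k$. If $z_{T_k}\in K_k\cap O_k$, apply Theorem 3.3(b) from time $T_k$, with $u=v_{k,l_k}$ and $O=K_{k+1}\cap O_k$. The exit time is finite, because $O$ is finite and $\lambda_t$ strictly decreases. At the exit point, $u$ vanishes unless that point lies in $K_{k+1}\setminus O_k$. In that case the exit time is $T_{k+1}$ and $u=V$ there. Consequently $\Sigma_{k+1}\ge\Sigma_k-2^{-k-2}\epsilon$.

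Since $T_0=0$, it follows that
$$\mathbb P_\nu(T_k<\infty,\ z_{T_k}\notin Z_2)\ge\Sigma_k\ge\langle V\rangle-\epsilon\qquad\text{for all }k.$$
These events decrease to $E$. By Lemma 3.1, the policy together with $\zeta$ guarantees $\langle V\rangle-\epsilon$.

In particular, each player can secure $V(z)$ for the event $E$ within any $\eta>0$, from any $z$. From $z\in C$, let a player use an optimal mixed action for $\mathbb GV(z;\cdot,\cdot)$ once and then such a policy. Doing this for each player gives $V(z)=\mathcal TV(z)$. Thus $V=\mathcal LV$.

(b) The last two inequalities hold because $V$ is a fixed point. For $\lambda>0$, let $s_\lambda$ be the strategy $(\psi_{u^0},\zeta)$ computed with $\lambda_0=\lambda$. Lemma 3.1 and Theorem 3.3(a) with $O=C$ show that, against $s_\lambda$,
$$\mathbb P_\nu(X>\lambda)\le\sum_i\nu(i)u^0(i,\lambda)\le J^*_\nu(\lambda).\tag{3}$$
Using $s_{\lambda^*}$ in the games with larger thresholds gives the first inequality.

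(c) The equality follows from (b). Choose $\lambda<\lambda^*$ with $J_\nu^*(\lambda)\le J^*_\nu(\lambda^*)+\epsilon$. By (3), $s_\lambda$ is $\epsilon$-optimal for the threshold $\lambda^*$. It is stationary, since it depends only on $(i_t,\lambda_t-\lambda^*+\lambda)$. The function $J_\nu^*(\cdot)$ is nonincreasing, so it has at most countably many discontinuities.

(d) Theorem 3.3 with $O=C$, under the pair $(\phi_{u^1},\psi_{u^0})$, gives $u^1(z)\le\mathbb P_z(E_0)\le u^0(z)$. The same theorem with $u=V$, together with Lemma 3.1, gives the equilibrium. ∎

## 5. Truncated Games and Finite Approximation

### 5.1. The model of the truncated games

For $F\subset D^c$ we define two games of the type of Section 2, with the same strategies as $\mathcal G$.

- The *lower truncation* $\mathcal G_F^0$ has the target set $S\setminus F$ in place of $D$.
- The *upper truncation* $\mathcal G_F^1$ has $g^1$ replaced by $\infty$ on $D^c\setminus F$.

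The truncated game $\mathcal G_n$ of Wen et al. is $\mathcal G^0_{F_n}$ with the states of $D^c\setminus F_n$ merged into one. The merger is immaterial, because the game ends at those states. A strategy of $\mathcal G_n$, extended in any way beyond the exit from $F_n$, is a strategy of $\mathcal G^0_{F_n}$ with the same guarantee. Our statements therefore cover their lifting of strategies.

Let $V_F^k$ and $J_F^k=\langle V_F^k\rangle$ be the value function and the value of $\mathcal G^k_F$, given by Theorem 4.1. The Shapley operator of $\mathcal G_F^k$ is
$$\mathcal L_F^ku=k\ \text{ on }(D^c\setminus F)\times(0,\infty),\qquad \mathcal L_F^ku=\mathcal Lu\ \text{ elsewhere}.$$
Put
$$\sigma_F=\inf\{t:i_t\in D^c\setminus F\},\qquad \xi_F(z)=\sup_{\pi^1,\pi^2}\mathbb P_z(\sigma_F<\tau_D,\ \lambda_{\sigma_F}>0).$$

**Proposition 5.1.** *For every game of Section 2, the following hold.*

*(a) $V_F^0\le V\le V_F^1\le V_F^0+\xi_F$. As $F$ grows, $V^0_F$ increases and $V_F^1$ decreases.*

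*(b) Every $\epsilon$-Nash equilibrium of $\mathcal G_F^0$ is an $(\epsilon+\langle\xi_F\rangle)$-Nash equilibrium of $\mathcal G$.*

*(c) If finite sets $F(l)$ increase to $D^c$, then $V^0_{F(l)}\uparrow u^0$ and $V^1_{F(l)}\downarrow u^1$. Hence $J^0_{F(l)}\to J_\nu^*$ for all but countably many $\lambda^*$. Under Assumption A, both truncated values converge to $J_\nu^*$ for every $\lambda^*$.*

*Proof.* Fix a strategy pair, and let $X^0,X^1$ be the total rewards in the two truncations. If $\sigma_F=\infty$ or $\sigma_F>\tau$, then $X^0=X=X^1$. Otherwise $\sigma_F<\tau_D$ and $X^0=\lambda_0-\lambda_{\sigma_F}\le X\le X^1$. Therefore
$$\mathbb P_z(X^0\ge\lambda_0)\le\mathbb P_z(X\ge\lambda_0)\le\mathbb P_z(X^1\ge\lambda_0)\le\mathbb P_z(X^0\ge\lambda_0)+\xi_F(z).\tag{4}$$
Also, $X^0$ increases and $X^1$ decreases with $F$. Taking values proves (a).

For (b), inequality (4) shows that the strategy of player 1 secures at least $J_F^0-\epsilon\ge J^*_\nu-\epsilon-\langle\xi_F\rangle$ in $\mathcal G$. The strategy of player 2 concedes at most $J_F^0+\epsilon+\langle\xi_F\rangle\le J_\nu^*+\epsilon+\langle\xi_F\rangle$.

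For (c), let $F$ be finite. By Proposition 3.2(a)(ii) and Theorem 4.1(d), $V_F^k$ is the only fixed point of $\mathcal L_F^k$. Since $\mathcal L_F^0\le\mathcal L\le\mathcal L_F^1$, iteration from $0$ and from $1$ gives $V_F^0\le u^0$ and $V_F^1\ge u^1$. The monotone limits along $F(l)$ are fixed points of $\mathcal L$, so they equal $u^0$ and $u^1$. Now apply Theorem 4.1(c),(d). ∎

### 5.2. Difference between the values of the original and truncated games

Under Condition L we abbreviate the subscript $F_x$ to $x$, and put
$$\Delta^0_x=J_\nu^*-J_x^0,\qquad \Delta_x^1=J^1_x-J_\nu^*,\qquad N=e^{\theta\lambda^*}\nu(w).$$
Both errors are nonnegative and nonincreasing in $x$. In the setting of Wen et al., $N=\nu(w)$ and the truncation error is $\Delta^0_n$. The sets $F_x$ need not be finite.

**Theorem 5.2.** *Suppose that Condition L holds and $0<\nu(w)<\infty$.*

*(a) For every $x>0$,*
$$\Delta_x^0+\Delta_x^1\le\langle\xi_x\rangle\le\nu(D^c\setminus F_x)+\frac{\rho e^{\theta\lambda^*}}{x}\sum_{i\in F_x}\nu(i)w(i)\le\frac Nx .\tag{5}$$
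*In particular, every $\epsilon$-Nash equilibrium of $\mathcal G^0_x$ is an $(\epsilon+N/x)$-Nash equilibrium of $\mathcal G$.*

*(b) If $\rho<1$, then $\langle\xi_x\rangle=o(1/x)$ as $x\to\infty$.*

*(c) Let $\rho<1$. Suppose that $\Delta=\Delta^0$ and $|B(i)|\le m$ on $D^c$, or that $\Delta=\Delta^1$ and $|A(i)|\le m$ on $D^c$. Then, for every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,*
$$\int_0^\infty\Phi\Big(\frac{x\Delta_x}{N}\Big)\frac{dx}{x}\ \le\ \sum_{t=0}^\infty m^t\int_0^{\rho^t}\Phi(s)\frac{ds}{s}.\tag{6}$$

*Proof.* (a) On $\{\sigma_x<\tau_D,\ \lambda_{\sigma_x}>0\}$ we have $M_{\sigma_x}>x$. So (1) gives $\xi_x\le W/x$. This use of Ville's inequality is as in Wen et al. If $z=(i,\lambda)$ with $i\in F_x$, conditioning on the first step gives
$$\xi_x(z)\le\max_{a,b}\mathbb G\xi_x(z;a,b)\le\rho W(z)/x.\tag{7}$$
For $i\in D^c\setminus F_x$, use $\xi_x\le1\le w(i)/x$. Sum against $\nu$ and apply Proposition 5.1.

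We next derive a recursion that serves for both (b) and (c). Let $Z_+=D^c\times(0,\infty)$, and let $d_x$ be one of the three families $\xi_x$, $V-V_x^0$ and $V_x^1-V$. In each case $0\le d_x\le1\wedge(W/x)$, and $d_x$ vanishes off $Z_+$.

We claim that for each $z=(i,\lambda)\in Z_+$ there is a finite set $\mathcal M(z)$ of laws on $A(i)\times B(i)$, *not depending on $x$*, such that
$$d_x(z)\le\max_{\mu\in\mathcal M(z)}\mathbb Gd_x(z;\mu)\qquad\text{for all }x\ge w(i).\tag{8}$$
For $\xi_x$ this is (7). For the other two families, let $x\ge w(i)$. If $z\notin C$, then $d_x(z)=0$ and any singleton will do. If $z\in C$, let $\mu_b$ be the law under which player 1 uses $\phi_V(\cdot|z)$ and player 2 plays $b$. The Shapley equations give
$$V(z)=\min_b\mathbb GV(z;\mu_b),\qquad V_x^0(z)\ge\min_b\mathbb GV_x^0(z;\mu_b).$$
Subtracting proves (8) for $V-V_x^0$, with $|\mathcal M(z)|\le|B(i)|$. Fixing $\psi_V$ instead proves it for $V^1_x-V$, with $|\mathcal M(z)|\le|A(i)|$.

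Now normalize by setting $H_x(z)=x\,d_x(z)/W(z)\in[0,1]$ on $Z_+$. Let $P(z'|z,\mu)$ be the law of the next position, and put
$$Q(z'|z,\mu)=\frac{P(z'|z,\mu)\,W(z')}{\rho\,W(z)},\qquad z'\in Z_+ .$$
By Condition L, this is a subprobability with countable support. Using $d_x\le1$, (8) and $W(z)\ge w(i)$, we obtain
$$H_x(z)\le\begin{cases}x/W(z),&x<W(z),\\[2pt] \rho\displaystyle\max_{\mu\in\mathcal M(z)}\sum_{z'}Q(z'|z,\mu)H_x(z'),&x\ge W(z).\end{cases}\tag{9}$$
Moreover,
$$\frac{x\langle d_x\rangle}{N}=\sum_{i\in D^c}\frac{\nu(i)w(i)}{\nu(w)}\,H_x(i,\lambda^*).\tag{10}$$

(b) Take $d_x=\xi_x$, and let $h=\sup_{z\in Z_+}\limsup_{x\to\infty}H_x(z)\le1$. Since $\mathcal M(z)$ is finite, (9) and the reverse Fatou lemma give $h\le\rho h$. Thus $h=0$, and dominated convergence in (10) proves (b).

(c) Take the family with $\langle d_x\rangle=\Delta_x$, so that $|\mathcal M(z)|\le m$. It is monotone, hence measurable, in $x$. Suppose first that $\Phi$ vanishes on $[0,\eta]$ for some $\eta>0$. For $c>0$ define
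$$I(c)=\sup_{z\in Z_+}\int_0^\infty\Phi\big(cH_x(z)\big)\frac{dx}x .$$
By the first line of (9), the integral over $x<W(z)$ is at most $\int_0^c\Phi(s)\,ds/s$. For $x\ge W(z)$, use the second line of (9) and bound the maximum by a sum. Jensen's inequality applies to subprobabilities because $\Phi(0)=0$, and gives
$$\Phi\big(cH_x(z)\big)\le\sum_{\mu\in\mathcal M(z)}\sum_{z'}Q(z'|z,\mu)\,\Phi\big(c\rho H_x(z')\big).$$
The weights do not depend on $x$. Integration therefore yields
$$I(c)\le\int_0^c\Phi(s)\frac{ds}s+m\,I(c\rho).$$
Since $H_x\le1$, we have $I(\rho^t)=0$ as soon as $\rho^t\le\eta$. Finitely many iterations thus bound $I(1)$ by the right side of (6). Jensen's inequality in (10) bounds the left side of (6) by $I(1)$.

For general $\Phi$, apply this result to $\Phi((s-\eta)^+)$ and let $\eta\downarrow0$, using monotone convergence. ∎

Put $\gamma=\log(1/\rho)/\log m$, with $\gamma=\infty$ when $m=1$.

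**Corollary 5.3.** *Under the hypotheses of Theorem 5.2(c), the following hold.*

*(a) If $q\ge1$ and $m\rho^q<1$, then*
$$\sum_{n\ge1}\big(n^q-(n-1)^q\big)\Delta_n^q\le\frac{N^q}{1-m\rho^q}.\tag{11}$$

*(b) As $K\to\infty$,*
$$\sum_{n\le K}\Delta_n=\begin{cases}O(1),&m\rho<1,\\ O(\log\log K),&m\rho=1,\\ O\big((\log K)^{1-\gamma}\big),&m\rho>1.\end{cases}\tag{12}$$

*(c) If $0<\beta<1\wedge\gamma$, then $\Delta_n\le n^{-1}(\log n)^{-\beta}$ for all $n$ outside a set of logarithmic density zero.*

*Proof.* (a) With $\Phi(s)=s^q$, inequality (6) reads $\int_0^\infty qx^{q-1}\Delta_x^q\,dx\le N^q/(1-m\rho^q)$. Now use $\Delta_x\ge\Delta_n$ on $(n-1,n]$.

(b) The first case is (11) with $q=1$. In the other cases $m\ge2$. Let $K\ge3$ and $T=\lceil\log_m\log K\rceil$, and take $\Phi(s)=(s-\rho^T)^+$. Since $s\le\rho^T+\Phi(s)$ and $\log K\le m^T$, inequality (6) gives
$$\frac1N\sum_{n=2}^K\Delta_n\le\int_1^K\frac{x\Delta_x}{N}\frac{dx}x\le\rho^T\log K+\sum_{t<T}(m\rho)^t\le\sum_{t\le T}(m\rho)^t .$$
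As $m\rho=m^{1-\gamma}$, this proves (12).

(c) Take $q=1/\beta$, so that $q>1$ and $m\rho^q<1$. Since $n^q-(n-1)^q\ge n^{q-1}$, inequality (11) shows that $\sum 1/(n\log n)$ converges over the exceptional $n$. By Kronecker's lemma, the sum of $1/n$ over the exceptional $n\le K$ is $o(\log K)$. ∎

### 5.3. Sharpness of the bounds

Fix $\rho\in(0,1)$ and an integer $m\ge1$. Let $\mathfrak C(\rho,m)$ be the class of triples $(\mathcal G,w,\nu)$ that satisfy Condition L with this $\rho$ and $\theta=0$, and have finite sets $F_x$, $0<\nu(w)<\infty$, $|A(i)|=1$ and $|B(i)|\le m$. Define $\mathfrak C(\rho,\infty)$ in the same way, with each $B(i)$ only required to be finite. Write $\Delta=\Delta^0$.

**Theorem 5.4.** *(a) The supremum of $n\Delta_n/\nu(w)$ over $n$ and $\mathfrak C(\rho,m)$ is $1$. For each $\Phi$, the supremum over $\mathfrak C(\rho,m)$ of the left side of (6) equals the right side. The constant in (11) is also best possible.*

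*(b) If $m\ge2$, a single game in $\mathfrak C(\rho,m)$ satisfies $\Delta_n\ge c\,n^{-1}(\log n)^{-\gamma}$ for some $c>0$ and all $n\ge2$. This game attains the order in (12), and its series in (11) diverges whenever $m\rho^q\ge1$.*

*(c) If $m\rho<1$, the sequences $(\Delta_n)_{n\ge1}$ that occur in $\mathfrak C(\rho,m)$ are exactly the nonincreasing summable sequences in $[0,1]$.*

*(d) For every sequence $\eta_n\downarrow0$ in $[0,1]$, some game in $\mathfrak C(\rho,\infty)$ has $\Delta_n\ge\eta_n/(n+1)$ for all $n$.*

*Proof.* In all the constructions, $\lambda^*=1$, $g^1=0$, $g^2=1$, and $D$ is one absorbing state. For an integer $v\ge1$, let $\top_v$ be a state with $w(\top_v)=v$ that pays $1$ and leads to $D$.

The play will reach some $\top_v$ almost surely, and the rewards collected before then will total less than $1$. Player 1 thus wins by never quitting, so $J^*_\nu=1$. In the lower truncation, if player 2 never quits, player 1 loses on every path that visits $D^c\setminus F_x$. Hence, for every policy of player 2,
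$$\Delta_x\ge\mathbb P_\nu(\sigma_x<\infty).\tag{13}$$

(a) Choose an integer $R\ge3$ with $\kappa:=1-1/(\rho(R-1))>0$. Use the states $k=0,1,2,\dots$ and $\top_1$, start at $0$, and set $w(k)=R^{k+1}$. At $k$, action $b\in\{1,\dots,m\}$ pays $2^{-k-2}$ and leads to $mk+b$ with probability
$$\frac{\rho w(k)-1}{w(mk+b)}\le\frac1R .$$
Otherwise it leads to $\top_1$. Condition L holds with $\theta=0$, and $\nu(w)=R$.

The states $k$ form an $m$-ary tree with $m^t$ nodes at depth $t$. Let $0=k_0<\dots<k_t=k$ be the path to a node $k$ of depth $t=t(k)$. By choosing the actions along this path, player 2 reaches $k$ with probability
$$\frac{w(0)}{w(k)}\,\rho^t\prod_{s<t}\Big(1-\frac1{\rho w(k_s)}\Big)\ge\kappa\rho^tR^{-k},$$
where we used $\sum_s1/w(k_s)\le1/(R-1)$. By (13),
$$\Delta_x\ge\kappa\,\rho^{t(k)}R^{-k}\qquad\text{for }x<R^{k+1}.\tag{14}$$

Taking $k=0$ and $n=R-1$ gives $n\Delta_n/\nu(w)\ge\kappa(1-1/R)$. Integrating (14) over the disjoint intervals $[R^k,R^{k+1})$ gives
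$$\int_0^\infty\Phi\Big(\frac{x\Delta_x}{\nu(w)}\Big)\frac{dx}x\ge\sum_{t\ge0}m^t\int_{\kappa\rho^t/R}^{\kappa\rho^t}\Phi(s)\frac{ds}s .$$
Summing over the integers in the same intervals gives
$$\sum_{n\ge1}\big(n^q-(n-1)^q\big)\Delta_n^q\ge\big((1-R^{-1})^q-R^{-q}\big)\kappa^q\,\nu(w)^q\sum_{t\ge0}(m\rho^q)^t .$$
Let $R\to\infty$, so that $\kappa\to1$. The three assertions follow, the second by Fatou's lemma.

(b) Keep one $R$ fixed. A node $k\ge1$ of depth $t$ satisfies $k\ge m^{t-1}$, so $\rho^t\ge\rho k^{-\gamma}$. For $R^k\le n<R^{k+1}$, inequality (14) gives
$$n\Delta_n\ge\kappa\rho\,(\log_Rn)^{-\gamma}.$$
For $n<R$ we have $\Delta_n=1$. The remaining claims follow by summation, because $m\rho^q\ge1$ means $q\gamma\le1$.

(c) Necessity follows from Corollary 5.3(a). Conversely, let $(c_n)$ be such a sequence. Use only the states $\top_v$, and choose $\nu$ with $\nu\{\top_v:v>n\}=c_n$ and $\nu(\top_1)=1-c_1$. Then $\nu(w)=1+\sum_nc_n<\infty$ and $\Delta_n=c_n$.

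(d) Add to the states $\top_v$ further states $y_1,y_2,\dots$ with $B(y_l)=\{1,\dots,l\}$. Action $b$ pays $1/2$. It leads to $\top_{b+1}$ with probability $1/(b+1)$, and otherwise to $\top_1$. Let $\nu\{y_l:l\ge n\}=\eta_n$, and put the remaining mass on $\top_1$. Choose $w(y_l)\ge2/\rho$ tending to infinity slowly enough that $\nu(w)<\infty$. Condition L holds. Now apply (13) to a policy that plays $b=n$ whenever it is available. ∎

**Remark 5.5.** (a) The constant $1$ for equilibria in Theorem 5.2(a) is also optimal. If the game starts at $\top_{n+1}$, every strategy pair is an equilibrium of $\mathcal G_n^0$. Quitting at once costs player 1 the amount $1=\nu(w)/(n+1)$ in $\mathcal G$.

(b) Theorem 5.2(b) fails for $\rho=1$. The construction of (14) remains valid in that case and gives $n\Delta_n\ge\kappa$ for all $n$.

## 6. An Algorithm for $\epsilon$-Nash Equilibria

The algorithm computes both truncations and uses their difference as its stopping rule. It needs no Lyapunov function.

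**Algorithm 1.**

*Step 1 (Input).* Take $\nu$, $\lambda^*$, $\epsilon>0$ and finite sets $F(l)\uparrow D^c$. Set $l=1$.

*Step 2 (Recursion).* Let $F=F(l)$. List the finite set $\Lambda_F$ of positive numbers obtained from $\lambda^*$ by subtracting finite sums of rewards at states in $F$. Run through $\lambda\in\Lambda_F$ in increasing order, and compute
$$V_F^k(i,\lambda)=\mathcal L^k_FV_F^k(i,\lambda),\qquad i\in F,\ k=0,1.$$
The right side involves only boundary values and smaller thresholds, so each entry requires at most one matrix game.

*Step 3 (Stopping rule).* If $J_F^1-J_F^0>\epsilon$, increase $l$ by one and return to Step 2.

*Step 4 (Output).* Return $(J_F^0+J^1_F)/2$ and the pair $(\phi_{V_F^0},\zeta;\psi_{V_F^1},\zeta)$, with the policies chosen arbitrarily outside $F\times\Lambda_F$.

**Theorem 6.1.** *(a) For every finite $F$, the strategies in Step 4 guarantee $J_F^0$ to player 1 and $J_F^1$ to player 2 in $\mathcal G$. Thus, if the algorithm stops, it returns the value within $\epsilon/2$ and an $\epsilon$-Nash equilibrium.*

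*(b) The algorithm stops for every $\epsilon>0$ if and only if $\langle u^0\rangle=\langle u^1\rangle$. In particular, it does so under Assumption A.*

*(c) Suppose that Condition L holds, $0<\nu(w)<\infty$, and the sets $F(l)=F_l$ are finite. Then the algorithm stops at a level $l\le\lceil N/\epsilon\rceil$. If $\rho<1$, this level is $o(1/\epsilon)$ as $\epsilon\to0$.*

*(d) Under Assumption A, every pointwise accumulation point as $l\to\infty$ of the policy pairs in Step 4, combined with $\zeta$, is a Nash equilibrium.*

*Proof.* (a) Apply Theorem 3.3 with $O=C\cap(F\times\Lambda_F)$. The exit time $\sigma$ is finite, and either $z_\sigma\notin C$ or $i_\sigma\notin F$. Hence
$$V_F^0(z_\sigma)\le\mathbf 1_{Z_1}(z_\sigma)\le\mathbf 1_E\le1-\mathbf 1_{Z_2}(z_\sigma)\le V_F^1(z_\sigma).$$
Lemma 3.1 gives the two guarantees, and $J_F^0\le J_\nu^*\le J_F^1$.

(b) By Proposition 5.1(c), the difference in Step 3 decreases to $\langle u^1-u^0\rangle$.

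(c) This follows from Theorem 5.2(a),(b).

(d) Every $z\in C\cap Z^*$ lies in $F(l)\times\Lambda_{F(l)}$ for large $l$. The matrices $\mathbb GV^k_{F(l)}(z;\cdot,\cdot)$ converge to $\mathbb GV(z;\cdot,\cdot)$, so limits of optimal mixed actions are optimal for the limiting matrix. Apply Theorem 4.1(d). ∎

**Remark 6.2.** No method that knows the terminal rewards only on $F$ can certify an interval smaller than $[J_F^0,J_F^1]$, even if it knows $p$, $r$ and $w$ everywhere. By (2), the terminal rewards affect the value only through the partition $(Z_1,C,Z_2)$. Setting $g^1=g^2=0$ outside $F$ therefore produces the value $J_F^0$, and setting $g^1=\lambda^*$ there produces $J_F^1$.

## 7. Examples

### Example 7.1 (A controlled queue)

In the queue of Wen et al., $S=\mathbb N$ and $D=\{0\}$. From $i\ge1$, the length falls by one with probability $\mu_i(a)$, rises by one with probability $\alpha_i(b)$, and otherwise stays unchanged. Their analysis requires $\sup\alpha<\inf\mu$.

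Suppose only that $\alpha_i(b)\le\mu_i(a)$ for all $i,a,b$, which includes the critical queue. Then $w(i)=i\vee1$ satisfies Condition L with $\rho=1$ and $\theta=0$. For arbitrary positive rewards, keeping $n$ states costs at most $\sum_ii\,\nu(i)/n$.

If instead $r\ge r_0>0$ on $D^c$, no restriction on the traffic is needed. For any $\beta>1$ and $\rho\in(0,1)$, Condition L holds with $w(i)=\beta^i$ and $\theta=r_0^{-1}\log(\beta/\rho)$. This covers overloaded queues, for which absorption fails.

In their numerical instance, $\lambda^*=2$, $\nu$ is supported on $\{2,4,6\}$, and the rewards lie in $\{0.45,1.20,1.55,1.85\}$. Moreover, $g^1(7)=0.45$ and $g^2(7)=0.50$. A position with state $7$ belongs to $C$ only if the accumulated reward lies in $[1.50,1.55)$, and no sum of the rewards does. So the play leaves $C$ before it reaches state $8$, and $J_F^0=J_\nu^*=J_F^1$ for $F=\{1,\dots,7\}$. Algorithm 1 certifies zero truncation error with 7 states, whereas their bound requires 47 states for accuracy $10^{-3}$.

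### Example 7.2 (Exceptional thresholds)

The exceptional thresholds in Proposition 5.1(c) and Theorem 4.1(c) cannot be removed. Throughout, $g^1=0$ and $g^2=1$.

*Truncations may fail to converge.* Let $S=\mathbb N$ and $D=\emptyset$. The chain starts at $0$ and moves from $i$ to $i+1$ with reward $2^{-i-1}$. At $\lambda^*=1$ the value is $1$, but $J_F^0=0$ for every finite $F$.

*Player 2 may need memory.* We adapt the Big Match on $\mathbb N$ of Nowak and Raghavan (1991), using delays in the manner of Kiefer et al. (2022). All transitions are deterministic. Each non-target state $i$ carries a label $\ell(i)>0$, and a move from $i$ to a non-target state $i'$ pays $\ell(i)-\ell(i')$. A "win for player 1" is a move to $D$ that pays $\ell(i)$. A "win for player 2" is a move to $D$ that pays $\ell(i)/2$.

A *ladder of level $k$* is a sequence of states $c_0,c_1,\dots$ with $\ell(c_l)=2^{-k-1}(1+2^{-l-1})$. At $c_l$, player 1 either moves to $c_{l+1}$ or exits to the $l$-th state of a given list. There are also *match states* $(j,k)$, for $j,k\ge1$, with label $2^{-k}$ and actions $a,b\in\{0,1\}$. Their rules are as follows.

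- If $b=1$, player 2 wins when $a=1$, and player 1 wins when $a=0$.
- If $b=0$, let $j'=j+1$ when $a=1$ and $j'=j-1$ when $a=0$. Player 2 wins if $j'=0$. Otherwise the play enters a ladder of level $k$ whose list consists of all $(j',k')$ with $k'>k$.

The game starts at the foot of a ladder of level $0$ whose list contains all match states, and $\lambda^*=3/4$. All rewards are positive, and $\lambda_t=\ell(i_t)$ before $\tau_D$. An infinite play is thus won by player 1 exactly when it visits infinitely many match states.

The value is at most $1/2$, by the strategy of Blackwell and Ferguson (1968). Let $j_0$ be the first value of $j$, fix an integer $L\ge1$, and put $y=L+j_0-j$. Player 2 never quits, and plays $b=1$ with probability $(y+1)^{-2}$. Then $0\le y<L+j_0$ at match states, so almost surely only finitely many of them are visited. For $y\ge1$, the function $h(y)=y/(2y+2)$ satisfies
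$$h(y)=\frac1{(y+1)^2}+\Big(1-\frac1{(y+1)^2}\Big)h(y-1)=\Big(1-\frac1{(y+1)^2}\Big)h(y+1),$$
and $h(0)=0$. So $h(y)$ is a bounded submartingale when it is set to $1$ or $0$ after a win for player 2 or player 1, respectively. Player 1 therefore succeeds with probability at most $1-h(L)$, which tends to $1/2$.

Now let player 2 use a stationary policy and any stopping time. Quitting makes player 1 win, so we may ignore it. Let $f(j,k)$ be the probability of $b=1$ at $(j,k)$, and let $f(j)=\liminf_kf(j,k)$.

- If $\sum_jf(j)<\infty$, player 1 always plays $a=1$ and selects exits with $f(j,k)\le f(j)+2^{-j}$. The probability of losing is at most $\sum_{j\ge j_0}(f(j)+2^{-j})$.
- If $\sum_jf(j)=\infty$, player 1 always plays $a=0$ and selects exits with $f(j,k)\ge f(j)/2$. The probability of losing is at most $\prod_{j\le j_0}(1-f(j)/2)$.

Both bounds tend to $0$ as $j_0\to\infty$, and player 1 chooses $j_0$. Hence player 2 has no stationary $\epsilon$-optimal strategy for $\epsilon<1/2$.
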